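\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Fock Projectors Saturate a Trace-Norm Isoperimetric Inequality for Any Number of Bosonic Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sharp isoperimetric inequality in trace norm for any number $n$ of bosonic modes.
Consider a quantum state whose commutators with the $n$ ladder operators are trace class, as happens whenever the energy is finite.
The product of the squared trace norms of these commutators is at least $e^{-S_q}$, where $S_q$ is the R\'enyi entropy of order $q=2n/(2n-1)$, and no larger order is allowed.
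Equality holds exactly for the products of displaced normalized projectors onto the lowest Fock states.
We also prove that, for self-adjoint trace-class operators, the Gagliardo--Nirenberg inequality for the commutators with the quadratures holds with its classical optimal constant.
The proofs are based on a one-mode inequality with quantum memory.
The entropic isoperimetric inequality for the quantum attenuator of De Palma et al., IEEE Trans. Inf. Theory 63, 728 (2017), was obtained by reduction to passive states.
We show with explicit examples that this reduction fails for the trace norm of the commutator and for all its Schatten norms of order larger than two.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{weak} classical signal acts on a mode of the electromagnetic field as a small translation in phase space.
A state can be insensitive to all small translations only if it is very noisy, and isoperimetric inequalities make this principle quantitative.
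For a classical probability density they come in two forms.
The entropic form bounds the Fisher information, which is quadratic in the gradient.
The geometric form bounds the $L^1$ norm of the gradient.
It is the Sobolev inequality of Gagliardo and Nirenberg \cite{gagliardo,nirenberg}, and with its optimal constant it is equivalent to the statement that balls have the least perimeter for a given volume \cite{federer}.

In the quantum regime the gradient of a state $\hat\rho$ is its commutator $[\hat\rho,\hat a]$ with the ladder operator.
De Palma, Trevisan and Giovannetti \cite{dtg} proved that, among the one-mode states with a given entropy, thermal states minimize the entropy production of the quantum-limited attenuator.
This isoperimetric inequality is a sharp lower bound to a weighted quadratic norm of $[\hat\rho,\hat a]$ (see Section \ref{secatt}).
Its proof replaces $\hat\rho$ with its passive rearrangement \cite{passive}, and is limited to one mode.
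Entropic inequalities for any number of modes were obtained for the heat semigroup in \cite{hkv,dpr,dh}, and the multimode problem for the attenuator has recently been solved together with the entropy photon-number inequality \cite{epni} (see also \cite{bm}).

It is natural to ask whether these results can be pushed from quadratic norms to the trace norm, which is the quantum counterpart of the perimeter.
Lafleche \cite{lafleche} proved Sobolev inequalities for the Schatten norms of the commutators, with explicit upper and lower estimates of the optimal constants.
The recent sharp Hausdorff--Young inequality of \cite{qx} and the isoperimetric inequality for Toeplitz operators of \cite{abreu} concern different quantities.
To our knowledge, neither the optimal constant nor the optimal states were known for the trace norm, even for one mode.

Here we determine both for any number $n$ of modes (Theorem \ref{thmmain}).
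We prove that any state with trace-class commutators satisfies
\begin{equation}\label{intro}
\prod_{j=1}^n\left\|[\hat\rho,\hat a_j]\right\|_1^2\geq e^{-S_q(\hat\rho)}\geq e^{-S(\hat\rho)}\;,\qquad q=\frac{2n}{2n-1}\;,
\end{equation}
where $S_q$ and $S$ are the R\'enyi and the von Neumann entropy.
The optimal states are the products of displaced uniform mixtures of the lowest Fock states.
Apart from the coherent states, they are not Gaussian.
The same method gives a sharp uncertainty relation for the commutators with the quadratures (Theorem \ref{thmquad}).
For self-adjoint trace-class operators, we also obtain the optimal constant of the $L^1$ Sobolev inequality for the complex gradient for any $n$.
For the real gradient we obtain it exactly for $n=1$, and within a factor $\sqrt e$ for any $n$ (Theorem \ref{thmsob}).

The route of \cite{dtg} is closed for this problem, because the passive rearrangement can increase the trace norm of the commutator (Theorem \ref{thmfail}).
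We start instead from the classical proofs of the planar isoperimetric inequality by Banchoff and Pohl \cite{bp} and by H\'elein \cite{helein}, which write the area as a double integral over the boundary.
We transfer this idea to operators with Werner's convolution \cite{werner}.
The resulting inequality survives conditioning on a quantum memory (Theorem \ref{thmcond}), where it bounds the conditional collision entropy of \cite{renner,ml}.
The passage to $n$ modes is a noncommutative version of the mixed-norm proof of the Sobolev inequality \cite{gagliardo,fournier}.
It uses complex interpolation as in \cite{beigi}, and strong subadditivity as in the quantum Loomis--Whitney inequality of \cite{bsw}.

Section \ref{setup} fixes the notation and states the main theorems.
Section \ref{seciso} treats one mode with a memory, and Section \ref{secproof} completes the proof for $n$ modes.
Section \ref{secatt} is devoted to the attenuator and to the passive rearrangement, and Section \ref{secclass} to the classical limit.
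We conclude in Section \ref{secconcl}.
Three technical lemmas are collected in Appendix \ref{aux}.

\section{Setup and main result}\label{setup}
We consider $n$ modes with ladder operators $\hat a_j=(\hat Q_j+i\hat P_j)/\sqrt2$, $[\hat a_j,\hat a_l^\dag]=\delta_{jl}$, and we drop the index when only one mode is involved.
The displacement operators of one mode are $\hat D(z)=\exp(z\hat a^\dag-\bar z\hat a)$, with $z=(x+iy)/\sqrt2$, and satisfy
\begin{equation}\label{comm}
[\hat a,\hat D(z)]=z\,\hat D(z)\;,\qquad[\hat a^\dag,\hat D(z)]=\bar z\,\hat D(z)\;.
\end{equation}
We write $\hat X_z=\hat D(z)\hat X\hat D(z)^\dag$, and we endow the phase space of each mode with the measure $d\mu=d^2z/\pi=dx\,dy/2\pi$.
Any four vectors of one mode satisfy the orthogonality relation (see e.g. \cite{werner})
\begin{equation}\label{orth}
\int\langle\alpha|\hat D(z)|\beta\rangle\,\overline{\langle\alpha'|\hat D(z)|\beta'\rangle}\,d\mu(z)=\langle\alpha|\alpha'\rangle\langle\beta'|\beta\rangle\;.
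\end{equation}

We denote with $\|\cdot\|_p$ the Schatten norms.
The R\'enyi entropy of order $p>1$ is $S_p(\hat\rho)=\frac{p}{1-p}\ln\|\hat\rho\|_p$.
It is nonincreasing in $p$, and never exceeds $S(\hat\rho)=-\Tr[\hat\rho\ln\hat\rho]$.

The operators $\hat a$ and $\hat a^\dag$ have the same domain $\mathcal D$.
For a bounded $\hat X$, the commutator $[\hat X,\hat a]$ is the form $\langle\psi|\hat X|\hat a\phi\rangle-\langle\hat a^\dag\psi|\hat X|\phi\rangle$ on $\mathcal D$.
The commutators with $\hat a^\dag$, $\hat Q$ and $\hat P$ are defined in the same way.

\begin{defn}[Regular operator]
A self-adjoint trace-class operator $\hat X$ is regular if each form $[\hat X,\hat a_j]$ is given by a trace-class operator.
\end{defn}
Any state with finite energy is regular, since $\hat a_j\sqrt{\hat\rho}$ and $\hat a_j^\dag\sqrt{\hat\rho}$ are Hilbert--Schmidt.

\begin{defn}[Disc state]
Let $\hat\Pi_k=\sum_{m=0}^{k-1}|m\rangle\langle m|$ be the projector onto the first $k\geq1$ Fock states of one mode.
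The disc states are the states $\hat D(w)\hat\Pi_k\hat D(w)^\dag/k$, with $w\in\mathbb C$.
\end{defn}
Since
\begin{equation}\label{disc}
[\hat\Pi_k,\hat a]=\sqrt k\,|k-1\rangle\langle k|\;,
\end{equation}
a disc state has $\|[\hat\rho,\hat a]\|_1^2=1/k$, and all its entropies are equal to $\ln k$.
From now on
\begin{equation}
q=\frac{2n}{2n-1}\;,\qquad\text{so that}\qquad\|\hat\rho\|_q^{2n}=e^{-S_q(\hat\rho)}\;.
\end{equation}

\begin{thm}\label{thmmain}
Any regular operator $\hat X$ of $n$ modes satisfies
\begin{equation}\label{main}
\prod_{j=1}^n\big\|[\hat X,\hat a_j]\big\|_1\geq\big\|\hat X\big\|_q^n\;.
\end{equation}
In particular, \eqref{intro} holds for any regular state.
A regular state achieves equality in \eqref{main} iff it is a tensor product of disc states.
\end{thm}

\begin{rem}
For $p>q$, no inequality of the form $\prod_j\|[\hat\rho,\hat a_j]\|_1^2\geq c\,e^{-S_p(\hat\rho)}$ holds with $c>0$.
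Indeed, let $\hat\rho=\epsilon\,|0\rangle\langle0|^{\otimes n}+(1-\epsilon)(\hat\Pi_k/k)^{\otimes n}$ with $k\geq\epsilon^{-2}$.
The product is at most $(2\epsilon)^{2n}$, while $e^{-S_p(\hat\rho)}\geq\epsilon^{p/(p-1)}$.
Since $p/(p-1)<2n$, their ratio vanishes for $\epsilon\to0$.
\end{rem}

The norms $\|[\hat\rho,\hat Q]\|_1$ and $\|[\hat\rho,\hat P]\|_1$ are the speeds in trace norm of the state under translations of the momentum and of the position \cite{gs}.
They obey the following uncertainty relation.

\begin{thm}\label{thmquad}
Any regular operator $\hat X$ of $n$ modes satisfies
\begin{equation}\label{quad}
\prod_{j=1}^n\big\|[\hat X,\hat Q_j]\big\|_1\,\big\|[\hat X,\hat P_j]\big\|_1\geq\left(\frac2\pi\right)^n\big\|\hat X\big\|_q^{2n}\;.
\end{equation}
The constant is optimal, even if $\hat X$ is restricted to be a state.
\end{thm}

\section{Isoperimetric inequality with quantum memory}\label{seciso}
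In this section $A$ is one mode and $M$ is a quantum system with a separable Hilbert space.
Displacements act on $A$, regularity refers only to the ladder operator of $A$, and a subscript $M$ denotes the partial trace over $A$.

\begin{thm}[Conditional isoperimetric inequality]\label{thmcond}
Let $\hat X$ be a regular operator on $AM$, and let $\ell$ be either of the two numbers
\begin{equation}\label{ell}
\big\|[\hat X,\hat a]\big\|_1\;,\qquad\sqrt{\frac\pi2\,\big\|[\hat X,\hat Q]\big\|_1\big\|[\hat X,\hat P]\big\|_1}\;.
\end{equation}
Then there is a state $\hat\sigma$ of $M$ such that for any $\epsilon>0$
\begin{equation}\label{cond}
\left\|(\hat\sigma+\epsilon)^{-1/4}\,\hat X\,(\hat\sigma+\epsilon)^{-1/4}\right\|_2\leq\ell\;.
\end{equation}
\end{thm}
For a state, \eqref{cond} gives $\ell^2\geq e^{-S_2(A|M)}$, where $S_2(A|M)=-\ln\inf_{\hat\sigma}\|\hat\sigma^{-1/4}\hat\rho\,\hat\sigma^{-1/4}\|_2^2$ is the conditional collision entropy.
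The proof rests on two formulas that recover the Hilbert--Schmidt norm from the commutators.

\begin{lem}\label{lemarea}
Let $\hat Y$ be a regular operator on $AM$, and let $\hat L=[\hat Y,\hat a]$.
Then
\begin{align}
\Tr\hat Y^2&=-\int\frac{\bar z}{z}\,\Tr\big[\hat L\,\hat L_z\big]\,d\mu(z)\;,\label{area1}\\
\Tr\hat Y^2&=-\frac\pi2\int\sgn(xy)\,\Tr\big[[\hat Y,\hat P]\,[\hat Y,\hat Q]_z\big]\,d\mu(z)\;.\label{area2}
\end{align}
\begin{proof}
Let $f(z)=\Tr[\hat Y\hat Y_z]$.
Since $f(z+w)=\Tr[\hat Y_{-w}\hat Y_z]$, we can place one derivative on each factor.
From Lemma \ref{lemder}, $f$ is of class $C^2$, and
\begin{equation}\label{second}
\partial_{\bar z}^2f=-\Tr\big[\hat L\,\hat L_z\big]\;,\qquad\partial_x\partial_yf=-\Tr\big[[\hat Y,\hat P]\,[\hat Y,\hat Q]_z\big]\;.
\end{equation}
From Lemma \ref{lemconv}, $f$ and its derivatives up to the second order are integrable.

Let $h$ be a $C^2$ function with compact support.
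The bounded function $\bar z/z$ has locally integrable weak derivatives, and $\partial_{\bar z}(\bar z/z)=1/z$.
An integration by parts and the Cauchy--Pompeiu formula give
\begin{equation}
\int\frac{\bar z}{z}\,\partial_{\bar z}^2h\,\frac{d^2z}{\pi}=-\int\frac{\partial_{\bar z}h}{z}\,\frac{d^2z}{\pi}=h(0)\;.
\end{equation}
Integrating separately on the four quadrants, we also get
\begin{equation}
\int\sgn(xy)\,\partial_x\partial_yh\,dx\,dy=4\,h(0)\;.
\end{equation}
We choose $h(z)=f(z)\chi(z/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin.
The terms that contain a derivative of $\chi$ are $O(1/R)$, and the claim follows from \eqref{second} in the limit $R\to\infty$.
\end{proof}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thmcond}]
If $\ell=0$, Lemma \ref{lemarea} gives $\hat X=0$, so we assume $\ell>0$.
For a state $\hat\sigma$ to be chosen, we set $\hat T=(\hat\sigma+\epsilon)^{-1/4}$ and $\hat Y=\hat T\hat X\hat T$.
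Since $\hat T$ is bounded and acts only on $M$, the operator $\hat Y$ is regular.
We will use that, if $\hat\sigma=(\hat\sigma_1+\hat\sigma_2)/2$ is the average of two states, then
\begin{equation}\label{avg}
\Tr\big[(\hat T\hat\sigma_1\hat T)(\hat T\hat\sigma_2\hat T)\big]\leq\Tr\big[(\hat T\hat\sigma\hat T)^2\big]=\Tr\frac{\hat\sigma^2}{\hat\sigma+\epsilon}\leq1\;.
\end{equation}
The first inequality is $4\Tr[\hat U\hat V]\leq\Tr[(\hat U+\hat V)^2]$, valid for self-adjoint $\hat U$ and $\hat V$.

Let first $\ell=\|\hat K\|_1$, where $\hat K=[\hat X,\hat a]$ has the singular value decomposition
\begin{equation}\label{svd}
\hat K=\sum_ls_l\,|\phi_l\rangle\langle\psi_l|\;,\qquad s_l>0\;.
\end{equation}
We choose
\begin{equation}
\hat\sigma_1=\frac1\ell\sum_ls_l\Tr_A|\phi_l\rangle\langle\phi_l|\;,\qquad\hat\sigma_2=\frac1\ell\sum_ls_l\Tr_A|\psi_l\rangle\langle\psi_l|\;.
\end{equation}
We have $\hat L=[\hat Y,\hat a]=\sum_l|u_l\rangle\langle v_l|$ with $u_l=\sqrt{s_l}\,\hat T\phi_l$ and $v_l=\sqrt{s_l}\,\hat T\psi_l$.
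Then \eqref{area1}, Lemma \ref{lemconv} and \eqref{avg} give
\begin{equation}
\Tr\hat Y^2\leq\int\left|\Tr\big[\hat L\,\hat L_z\big]\right|d\mu\leq\ell^2\,\Tr\big[(\hat T\hat\sigma_1\hat T)(\hat T\hat\sigma_2\hat T)\big]\leq\ell^2\;.
\end{equation}

Let now $\ell$ be the second number in \eqref{ell}.
The operators $\hat G_1=i[\hat X,\hat P]$ and $\hat G_2=i[\hat X,\hat Q]$ are self-adjoint, and we choose $\hat\sigma_r=|\hat G_r|_M/\|\hat G_r\|_1$ for $r=1,2$.
The spectral theorem gives $\hat T\hat G_r\hat T=\sum_l|u_l\rangle\langle v_l|$ with $u_l=\pm v_l$ and $\sum_l|u_l\rangle\langle u_l|=\hat T|\hat G_r|\hat T$.
Then \eqref{area2}, Lemma \ref{lemconv} and \eqref{avg} give
\begin{equation}
\Tr\hat Y^2\leq\frac\pi2\,\|\hat G_1\|_1\|\hat G_2\|_1\Tr\big[(\hat T\hat\sigma_1\hat T)(\hat T\hat\sigma_2\hat T)\big]\leq\ell^2\;.\qedhere
\end{equation}
\end{proof}

Without memory, the deficit is a sum of squares, and this determines the optimizers.

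\begin{thm}\label{thmone}
A regular operator $\hat X$ of one mode satisfies $\|[\hat X,\hat a]\|_1\geq\|\hat X\|_2$, with equality iff $\hat X$ is a real multiple of a disc state.
\begin{proof}
Let $\hat K=[\hat X,\hat a]$ be as in \eqref{svd}, and define
\begin{equation}
\alpha_{lm}(z)=\langle\psi_l|\hat D(z)|\phi_m\rangle\;,\qquad\beta_{lm}(z)=\langle\phi_l|\hat D(z)|\psi_m\rangle\;.
\end{equation}
From \eqref{orth}, these functions have unit norm in $L^2(\mu)$.
Since $\Tr[\hat K\hat K_z]=\sum_{l,m}s_ls_m\,\alpha_{lm}\overline{\beta_{lm}}$, the real part of \eqref{area1} gives
\begin{equation}\label{deficit}
\|\hat K\|_1^2-\|\hat X\|_2^2=\frac12\sum_{l,m}s_ls_m\int\frac{\left|\bar z\,\alpha_{lm}(z)+z\,\beta_{lm}(z)\right|^2}{|z|^2}\,d\mu(z)\geq0\;.
\end{equation}
From \eqref{disc}, the multiples of the disc states achieve equality.

Conversely, let $\hat X\neq0$ achieve equality.
Then $\hat K\neq0$, and for any $m$ and $z$
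\begin{equation}\label{zero}
\bar z\,\alpha_{1m}(z)+z\,\beta_{1m}(z)=0\;.
\end{equation}
The vectors $\phi_1$ and $\psi_1$ are linearly independent.
Indeed, if $\psi_1=e^{i\vartheta}\phi_1$, then \eqref{zero} with $m=1$ forces $\langle\phi_1|\hat D(z)|\phi_1\rangle$ to vanish outside a line, which contradicts \eqref{orth}.

For $\xi,\eta\in\mathcal D$, we multiply \eqref{zero} by $\overline{\langle\xi|\hat D(z)|\eta\rangle}$, absorb the factors $\bar z$ and $z$ in this function with \eqref{comm}, and integrate with \eqref{orth}.
The result is
\begin{equation}\label{weak}
\langle\psi_1|\xi\rangle\langle\hat a\eta|\phi_m\rangle+\langle\phi_1|\xi\rangle\langle\hat a^\dag\eta|\psi_m\rangle=\langle\psi_1|\hat a^\dag\xi\rangle\langle\eta|\phi_m\rangle+\langle\phi_1|\hat a\xi\rangle\langle\eta|\psi_m\rangle\;.
\end{equation}
Since $\mathcal D$ is dense, it contains vectors $\xi_1$ and $\xi_2$ for which $(\langle\psi_1|\xi\rangle,\langle\phi_1|\xi\rangle)$ is equal to $(1,0)$ and $(0,1)$, respectively.
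With these choices, \eqref{weak} says that $\phi_m,\psi_m\in\mathcal D$ and
\begin{equation}
\hat a^\dag\phi_m=\nu\,\phi_m+\kappa\,\psi_m\;,\qquad\hat a\,\psi_m=\kappa'\phi_m+w\,\psi_m\;,
\end{equation}
where the four coefficients do not depend on $m$.
Moreover, $\nu=\langle\psi_1|\hat a^\dag\xi_1\rangle=\langle\hat a\psi_1|\xi_1\rangle=\bar w$.
The operator $\hat b=\hat a-w$ then satisfies
\begin{equation}
\hat b^\dag\phi_m=\kappa\,\psi_m\;,\qquad\hat b\,\hat b^\dag\phi_m=\kappa\kappa'\,\phi_m\;.
\end{equation}
The eigenvalues of $\hat b\hat b^\dag=\hat D(w)\hat a\hat a^\dag\hat D(w)^\dag$ are simple, and the $\phi_m$ are orthonormal.
Hence \eqref{svd} has only one term, and $\phi_1\propto\hat D(w)|k-1\rangle$, $\psi_1\propto\hat D(w)|k\rangle$ for some $k\geq1$.

From \eqref{disc}, there is $c\in\mathbb C$ such that $\hat Z=\hat X-c\,\hat D(w)\hat\Pi_k\hat D(w)^\dag$ satisfies $[\hat Z,\hat a]=0$.
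In the Fock basis this reads
\begin{equation}
Z_{r+1,0}=0\;,\qquad\sqrt{r+1}\,Z_{r+1,s+1}=\sqrt{s+1}\,Z_{r,s}\;,\qquad r,s\geq0\;.
\end{equation}
The entries below the main diagonal then vanish, and along each of the other diagonals the modulus of the entries is nondecreasing.
Since $\hat Z$ is trace class, $\hat Z=0$.
Since $\hat X$ is self-adjoint, $c$ is real.
\end{proof}
\end{thm}

\section{Proof of Theorems \ref{thmmain} and \ref{thmquad}}\label{secproof}
We apply Theorem \ref{thmcond} to each mode, with the other $n-1$ modes as the memory.
We can normalize $\|\hat X\|_q=1$, so that $\hat\tau=|\hat X|^q$ is a state.
Since $\Tr\hat\tau^{1/q}<\infty$ and $q>1$, its entropy is finite.
Let $\hat\tau_j$ be its marginal on the $j$-th mode, and $\hat\tau_{\neq j}$ its marginal on the other modes.
Let $\ell_j$ be the first number in \eqref{ell} for the $j$-th mode when we prove \eqref{main}, and the second when we prove \eqref{quad}.
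In both cases the claim is $\sum_j\ln\ell_j\geq0$.

\begin{lem}\label{lemj}
For any $j=1,\ldots,n$
\begin{equation}\label{eqj}
2\ln\ell_j\geq S(\hat\tau_{\neq j})-\frac{n-1}{n}\,S(\hat\tau)\;.
\end{equation}
\begin{proof}
Let $\hat\sigma$ be the state provided by Theorem \ref{thmcond}.
We apply Lemma \ref{leminterp} with $\hat T=(\hat\sigma+\epsilon)^{-1/4}$.
Since $\frac1q-\frac12=\frac{n-1}{2n}$, we get
\begin{equation}
2\ln\ell_j\geq-\Tr\left[\hat\tau_{\neq j}\ln(\hat\sigma+\epsilon)\right]-\frac{n-1}{n}\,S(\hat\tau)\;.
\end{equation}
Let $t_r$ and $e_r$ be the eigenvalues and the eigenvectors of $\hat\tau_{\neq j}$.
From Jensen's inequality, the first term on the right is at least $-\sum_rt_r\ln(\langle e_r|\hat\sigma|e_r\rangle+\epsilon)$.
From monotone convergence and Gibbs' inequality, the limit of this sum for $\epsilon\to0$ is at least $S(\hat\tau_{\neq j})$.
\end{proof}
\end{lem}

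Lemma \ref{lemj} shows that $S(\hat\tau_{\neq j})$ is finite.
From the triangle inequality $S(\hat\tau_j)\leq S(\hat\tau)+S(\hat\tau_{\neq j})$ and from subadditivity, all the marginals of $\hat\tau$ have finite entropy.
Strong subadditivity \cite{lr} gives
\begin{equation}\label{ssa}
S(\hat\tau)-S(\hat\tau_{\neq j})\leq S(\hat\tau_{1\ldots j})-S(\hat\tau_{1\ldots j-1})\;,
\end{equation}
and the right-hand sides add up to $S(\hat\tau)$.
Summing \eqref{eqj} over $j$ we obtain
\begin{equation}\label{han}
2\sum_{j=1}^n\ln\ell_j\geq\sum_{j=1}^nS(\hat\tau_{\neq j})-(n-1)\,S(\hat\tau)\geq0\;.
\end{equation}
This proves \eqref{main} and \eqref{quad}.

From \eqref{disc}, the products of disc states achieve equality in \eqref{main}.
Conversely, let the regular state $\hat\rho$ achieve equality, and let $\hat\tau\propto\hat\rho^q$.
From \eqref{han}, all the inequalities \eqref{ssa} are equalities.
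The one with $j=1$ reads $S(\hat\tau)=S(\hat\tau_1)+S(\hat\tau_{\neq1})$, hence $\hat\tau=\hat\tau_1\otimes\hat\tau_{\neq1}$.
The order of the modes is arbitrary, so $\hat\tau$ is a product state, and $\hat\rho=\hat\rho_1\otimes\ldots\otimes\hat\rho_n$.
Each factor is regular, and from Theorem \ref{thmone} and $q\leq2$
\begin{equation}
\big\|[\hat\rho,\hat a_j]\big\|_1^2=\big\|[\hat\rho_j,\hat a]\big\|_1^2\geq e^{-S_2(\hat\rho_j)}\geq e^{-S_q(\hat\rho_j)}\;.
\end{equation}
The product of these inequalities is an equality.
Each $\hat\rho_j$ then achieves equality in Theorem \ref{thmone}, and is a disc state.

The proof of Theorem \ref{thmmain} is complete.
The optimality of the constant in \eqref{quad} is proved in Section \ref{secclass}.

\section{Relation with the quantum attenuator}\label{secatt}
The quantum-limited attenuator $\Phi_{e^{-t}}$ is the semigroup generated by $\hat\rho\mapsto\hat a\hat\rho\hat a^\dag-\frac12\{\hat a^\dag\hat a,\hat\rho\}$.
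The isoperimetric inequality of \cite{dtg} states that any one-mode state supported on finitely many Fock states satisfies
\begin{equation}\label{dtg}
1+\left.\frac{d}{dt}S\left(\Phi_{e^{-t}}(\hat\rho)\right)\right|_{t=0}\geq1-E\ln\left(1+\frac1E\right)\;,
\end{equation}
where $E$ is the average photon number of the thermal state with entropy $S(\hat\rho)$.
The left-hand side controls the trace norm of the commutator, and Theorem \ref{thmmain} gives a bound in terms of the R\'enyi entropy.

\begin{cor}\label{coratt}
Let the support of the $n$-mode state $\hat\rho$ be the whole span of the Fock states with at most $N$ photons in total.
Then
\begin{equation}\label{att}
n+\left.\frac{d}{dt}S\left(\Phi_{e^{-t}}^{\otimes n}(\hat\rho)\right)\right|_{t=0}\geq\frac12\sum_{j=1}^n\big\|[\hat\rho,\hat a_j]\big\|_1^2\geq\frac n2\,e^{-S_q(\hat\rho)/n}\;.
\end{equation}
\begin{proof}
The support of $\hat\rho$ is finite-dimensional and invariant, so the entropy is differentiable.
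Let us fix a mode, and let $a_{lm}$ be the matrix of its ladder operator in an eigenbasis of $\hat\rho$ with eigenvalues $p_l$.
The matrix of $\hat K=[\hat\rho,\hat a]$ is $K_{lm}=(p_l-p_m)a_{lm}$, and the commutation relation gives $\sum_{l,m}|a_{lm}|^2(p_l-p_m)=1$.
The contribution of this mode to the left-hand side of \eqref{att} is then
\begin{equation}\label{weighted}
\sum_{l,m}|a_{lm}|^2\left(p_m\ln\frac{p_m}{p_l}-p_m+p_l\right)\geq\frac12\sum_{l,m}\frac{|K_{lm}|^2}{\frac23p_l+\frac13p_m}\;.
\end{equation}
Here only the terms with $p_l>0$ contribute, and we have used the elementary bound $u\ln u-u+1\geq3(u-1)^2/(2u+4)$ that underlies Pinsker's inequality.
Let $\hat W$ be a contraction with $\Tr[\hat W^\dag\hat K]=\|\hat K\|_1$.
Since $\sum_{l,m}|W_{lm}|^2(\frac23p_l+\frac13p_m)\leq1$, the Cauchy--Schwarz inequality shows that \eqref{weighted} is at least $\|\hat K\|_1^2/2$.
The second inequality in \eqref{att} follows from \eqref{intro} and from the inequality between the arithmetic and the geometric mean.
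\end{proof}
\end{cor}

Corollary \ref{coratt} does not recover \eqref{dtg}, whose right-hand side behaves as $\frac e2e^{-S}$ for large entropy.
It is stronger when the spectrum is very uneven.
For $\hat\rho=\frac12|0\rangle\langle0|+\frac1{2k}\hat\Pi_k$, the bound \eqref{att} is at least $1/8$, while the bound \eqref{dtg} vanishes for $k\to\infty$.

We now turn to the method of \cite{dtg}.
The passive rearrangement $\hat\rho^\downarrow$ of a one-mode state carries the eigenvalues of $\hat\rho$ in decreasing order on the Fock basis, and $\Phi_{e^{-t}}(\hat\rho^\downarrow)$ majorizes $\Phi_{e^{-t}}(\hat\rho)$ \cite{passive}.
For a state supported on finitely many Fock states,
\begin{equation}
\left.\frac{d}{dt}\Tr\left[\Phi_{e^{-t}}(\hat\rho)^2\right]\right|_{t=0}=2\sum_{l,m}|a_{lm}|^2\,p_m(p_l-p_m)=\Tr\hat\rho^2-\big\|[\hat\rho,\hat a]\big\|_2^2\;.
\end{equation}
Majorization then implies $\|[\hat\rho^\downarrow,\hat a]\|_2\leq\|[\hat\rho,\hat a]\|_2$.
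The classical P\'olya--Szeg\H{o} inequality suggests that the same should hold for any Schatten norm, but this is not the case.

\begin{thm}\label{thmfail}
For $p=1$ and for any $2<p\leq\infty$, there is a regular one-mode state $\hat\rho$ of rank two with
\begin{equation}
\big\|[\hat\rho,\hat a]\big\|_p<\big\|[\hat\rho^\downarrow,\hat a]\big\|_p\;.
\end{equation}
\begin{proof}
Let $p=1$.
We fix $p_0>p_1>0$ with $p_0+p_1=1$, and we set
\begin{equation}
\hat\rho_t=p_1\hat\Pi_2+d\,|u_t\rangle\langle u_t|\;,\qquad d=p_0-p_1\;,\qquad|u_t\rangle=\sqrt{1-t}\,|0\rangle+\sqrt t\,|1\rangle\;,
\end{equation}
so that $\hat\rho_t^\downarrow=\hat\rho_0$.
With $b=p_1+t\,d$ and $c=d\sqrt{t(1-t)}$, the nonzero block of $[\hat\rho_t,\hat a]$ in the Fock basis is
\begin{equation}
K=\begin{pmatrix}-c&d(1-2t)&\sqrt2\,c\\0&c&\sqrt2\,b\end{pmatrix}\;.
\end{equation}
We have $\|K\|_2^2=d^2+2b^2$, and summing the squares of the three minors
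\begin{equation}
\det KK^T=c^4+2b^2c^2+2\left(p_1d(1-2t)-d^2t^2\right)^2=2p_1^2d^2(1-3t)+O(t^2)\;.
\end{equation}
Therefore
\begin{equation}
\|K\|_1^2=\|K\|_2^2+2\sqrt{\det KK^T}=\left(d+\sqrt2\,p_1\right)^2-\left(3\sqrt2-4\right)t\,p_1d+O(t^2)\;.
\end{equation}
Since $3\sqrt2>4$, the claim holds for small $t>0$.

Let $p>2$.
For $r>0$, let $\hat\Pi$ be the projector onto the span of the coherent states $\hat D(\pm r)|0\rangle$, and let $|\pm\rangle$ be their normalized even and odd superpositions.
We have $\hat a|+\rangle=r\sqrt{\tanh r^2}\,|-\rangle$ and $\hat a|-\rangle=r\sqrt{\coth r^2}\,|+\rangle$.
Then $\hat K=[\hat\Pi,\hat a]=\hat\Pi\hat a(1-\hat\Pi)$, and with $\hat A=\hat a\hat\Pi=\hat\Pi\hat a\hat\Pi$
\begin{equation}
\hat K\hat K^\dag=\hat\Pi+\hat A^\dag\hat A-\hat A\hat A^\dag\;.
\end{equation}
This operator has the two strictly positive eigenvalues $1\pm2r^2/\sinh(2r^2)$.
Hence $\|\hat K\|_p<\|\hat K\|_2=\sqrt2=\|[\hat\Pi_2,\hat a]\|_p$, and we can take $\hat\rho=\hat\Pi/2$.
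\end{proof}
\end{thm}

\section{The classical limit}\label{secclass}
Let $f$ be a real smooth function with compact support on $\mathbb C^n$, let $|z\rangle$ be the coherent states, and define
\begin{equation}
\hat X_R=\int f(z/R)\,|z\rangle\langle z|\,d\mu(z)\;.
\end{equation}
From Lemma \ref{lemder} and an integration by parts, the commutators of $\hat X_R$ with $\hat a_j$, $\hat Q_j$ and $\hat P_j$ have the same form, up to a phase.
The function $f$ is replaced by $\partial_{\bar z_j}f/R$, $\partial_{y_j}f/R$ and $\partial_{x_j}f/R$, respectively.
The triangle inequality gives
\begin{equation}\label{upper}
\big\|[\hat X_R,\hat a_j]\big\|_1\leq R^{2n-1}\,\|\partial_{\bar z_j}f\|_{L^1(\mu)}\;,
\end{equation}
and similarly for the quadratures.
Jensen's inequality gives $|\langle z|\hat X_R|z\rangle|^q\leq\langle z|\,|\hat X_R|^q|z\rangle$, and $\langle Rz|\hat X_R|Rz\rangle$ is the convolution of $f$ with a Gaussian approximate identity.
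Hence, for $R\to\infty$
\begin{equation}\label{lower}
\big\|\hat X_R\big\|_q\geq R^{2n-1}\left(\|f\|_{L^q(\mu)}-o(1)\right)\;.
\end{equation}
Each of our inequalities then implies its classical counterpart with the same constant.
In particular, if $n=1$ and $f$ approximates the indicator of a smooth planar region with perimeter $\mathcal P$ and area $\mathcal A$, then \eqref{main} becomes $\mathcal P^2\geq4\pi\mathcal A$.

Let now $f\geq0$ be a mollified indicator of a cube with side $\sqrt{2\pi}$ in the coordinates $x_j,y_j$.
Each of its $2n$ partial derivatives has norm at most $\sqrt{2/\pi}$ in $L^1(\mu)$, while $\|f\|_{L^q(\mu)}$ is arbitrarily close to $1$.
Since $\hat X_R\geq0$, the constant in \eqref{quad} is optimal among states, and the proof of Theorem \ref{thmquad} is complete.

Finally, we consider the gradients that are invariant under passive linear optics.
With $\hat K_j=[\hat X,\hat a_j]$, the moduli of the complex and of the real gradient are
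\begin{equation}
|\bar\partial\hat X|=\sqrt{\sum_{j=1}^n\hat K_j\hat K_j^\dag}\;,\qquad|\nabla\hat X|=\sqrt{\sum_{j=1}^n\left(\big|[\hat X,\hat Q_j]\big|^2+\big|[\hat X,\hat P_j]\big|^2\right)}\;.
\end{equation}
In our units, the classical isoperimetric inequality \cite{federer} reads
\begin{equation}\label{classical}
\int|\bar\partial f|\,d\mu=\frac1{\sqrt2}\int|\nabla f|\,d\mu\geq\gamma_n\|f\|_{L^q(\mu)}\;,\qquad\gamma_n=\frac{n}{(n!)^{1/2n}}\;,
\end{equation}
where $\nabla$ is the gradient in the coordinates $x_j,y_j$.
It is saturated in the limit by mollified indicators of a ball.
We have $\gamma_1=1$, and $\sqrt n<\gamma_n<\sqrt{en}$ for $n\geq2$.

\begin{thm}\label{thmsob}
Any regular operator $\hat X$ of $n$ modes satisfies
\begin{equation}\label{sob}
\Tr|\bar\partial\hat X|\geq\sqrt n\,\|\hat X\|_q\;,\qquad\Tr|\nabla\hat X|\geq\sqrt{2n}\,\|\hat X\|_q\;.
\end{equation}
The first constant is optimal for any $n$, and for $n\geq2$ the regular states that achieve it are exactly the coherent states.
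The second constant cannot be increased beyond $\sqrt2\,\gamma_n$, and is therefore optimal for $n=1$.
\begin{proof}
Since the square root is operator concave, any positive operators $\hat B_1,\ldots,\hat B_m$ satisfy
\begin{equation}\label{concave}
\Tr\sqrt{\hat B_1+\ldots+\hat B_m}\geq\frac1{\sqrt m}\sum_{r=1}^m\Tr\sqrt{\hat B_r}\;.
\end{equation}
Theorem \ref{thmmain} implies $\sum_j\|\hat K_j\|_1\geq n\|\hat X\|_q$.
Since $|\nabla\hat X|^2=\sum_j(\hat K_j\hat K_j^\dag+\hat K_j^\dag\hat K_j)$, the inequalities \eqref{sob} follow from \eqref{concave} with $m=n$ and $m=2n$.

A coherent state $\hat\rho$ has $\hat K_j\hat K_j^\dag=\hat\rho$ for any $j$, and saturates the first inequality.
Conversely, a state that saturates it also saturates \eqref{main}, and is a product of disc states.
From \eqref{disc}, the operators $\hat K_j\hat K_j^\dag$ then commute and have finite rank, so equality in \eqref{concave} forces them to coincide.
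For $n\geq2$, this is possible only if all the disc states have rank one.

For the last claim, $\Tr|\nabla\hat X|$ is the trace norm of the column formed by the $2n$ commutators with the quadratures.
As in \eqref{upper}, the triangle inequality gives $\Tr|\nabla\hat X_R|\leq R^{2n-1}\int|\nabla f|\,d\mu$.
We conclude with \eqref{lower}, letting $f$ approximate the indicator of a ball.
\end{proof}
\end{thm}

For the complex gradient, the classical constant $\gamma_n$ then survives quantization only for one mode.
With two or more modes, the vacuum has a smaller perimeter than the classical ball of unit volume.

\section{Conclusion}\label{secconcl}
For regular operators of any number of modes, we have found the optimal constant of the trace-norm isoperimetric inequality and all the states that achieve it (Theorem \ref{thmmain}), together with a sharp uncertainty relation for the quadratures (Theorem \ref{thmquad}).
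The reduction to passive states that leads to the entropic inequality of \cite{dtg} is not available for the trace norm (Theorem \ref{thmfail}).
Its role is taken by an inequality with quantum memory (Theorem \ref{thmcond}), which also handles entangled states.

Two questions remain open.
The first is whether the optimal constant for the real gradient is equal to the classical value $\sqrt2\,\gamma_n$ for $n\geq2$.
The second is whether the passive rearrangement can increase $\|[\hat\rho,\hat a]\|_p$ for every $1<p<2$.
By continuity, our first example shows that it can when $p$ is close to $1$.

\appendices
\section{Auxiliary Lemmas}\label{aux}
\begin{lem}\label{lemder}
Let $\hat X$ be a regular operator on $AM$.
Then $z\mapsto\hat X_z$ is continuously differentiable in trace norm, and
\begin{equation}
\partial_{\bar z}\hat X_z=[\hat X,\hat a]_z\;,\qquad\partial_x\hat X_z=i[\hat X,\hat P]_z\;,\qquad\partial_y\hat X_z=-i[\hat X,\hat Q]_z\;.
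\end{equation}
\begin{proof}
Let $\hat K=[\hat X,\hat a]$, so that $[w\hat a^\dag-\bar w\hat a,\hat X]=w\hat K^\dag+\bar w\hat K$ as forms on $\mathcal D$.
The domain $\mathcal D$ is invariant under the displacements, and is contained in the domain of their generators.
Differentiating the matrix elements of $\hat X_{z+tw}$ between vectors of $\mathcal D$, we get
\begin{equation}
\hat X_{z+w}-\hat X_z=\int_0^1\big(w\hat K^\dag+\bar w\hat K\big)_{z+tw}\,dt\;.
\end{equation}
Since $\hat K$ is trace class and $\hat D$ is strongly continuous, $z\mapsto\hat K_z$ is continuous in trace norm, and the claim follows.
\end{proof}
\end{lem}

The next lemma adds a memory to the $L^1$ bound for Werner's convolution \cite{werner}.

\begin{lem}\label{lemconv}
Let $\hat L=\sum_l|u_l\rangle\langle v_l|$ and $\hat L'=\sum_m|u'_m\rangle\langle v'_m|$, where the four families of vectors of $AM$ have square-summable norms.
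Let $\hat U=\sum_l|u_l\rangle\langle u_l|$, and define $\hat V$, $\hat U'$ and $\hat V'$ in the same way.
Then
\begin{equation}
\int\left|\Tr\big[\hat L\,\hat L'_z\big]\right|d\mu(z)\leq\sqrt{\Tr\big[\hat V_M\hat U'_M\big]\,\Tr\big[\hat U_M\hat V'_M\big]}\;.
\end{equation}
In particular, the integral is finite for any two trace-class operators.
\begin{proof}
Let $\{e_r\}$ be an orthonormal basis of $M$, and let $v=\sum_r\alpha_r\otimes e_r$ and $u=\sum_r\beta_r\otimes e_r$.
From \eqref{orth}, the series $\langle v|\hat D(z)|u\rangle=\sum_r\langle\alpha_r|\hat D(z)|\beta_r\rangle$ converges absolutely in $L^2(\mu)$, and
\begin{equation}
\int\left|\langle v|\hat D(z)|u\rangle\right|^2d\mu=\sum_{r,s}\langle\alpha_r|\alpha_s\rangle\langle\beta_s|\beta_r\rangle=\Tr\big[(|v\rangle\langle v|)_M\,(|u\rangle\langle u|)_M\big]\;.
\end{equation}
Since
\begin{equation}
\Tr\big[\hat L\,\hat L'_z\big]=\sum_{l,m}\langle v_l|\hat D(z)|u'_m\rangle\,\overline{\langle u_l|\hat D(z)|v'_m\rangle}\;,
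\end{equation}
the claim follows from the Cauchy--Schwarz inequality in the variables $(l,m,z)$.
\end{proof}
\end{lem}

\begin{lem}\label{leminterp}
Let $1<q\leq2$, let $\hat X$ be self-adjoint and trace class with $\|\hat X\|_q=1$, and let $\hat\tau=|\hat X|^q$.
For any bounded positive operator $\hat T$ with bounded inverse,
\begin{equation}
\ln\big\|\hat T\hat X\hat T\big\|_2\geq2\Tr\big[\hat\tau\ln\hat T\big]-\theta\,S(\hat\tau)\;,\qquad\theta=\frac1q-\frac12\;.
\end{equation}
\begin{proof}
We consider
\begin{equation}
F(\zeta)=\Tr\left[\hat T^\zeta\,\hat X\,\hat T^\zeta\,\sgn(\hat X)\,\hat\tau^{1-\frac1q+\theta\zeta}\right]\;.
\end{equation}
For $\mathrm{Re}\,s>0$, the map $s\mapsto\hat\tau^s$ is holomorphic in operator norm and bounded by $1$.
Since $\hat X$ is trace class, $F$ is holomorphic in a neighbourhood of the strip $0\leq\mathrm{Re}\,\zeta\leq1$, and is bounded on the strip.
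H\"older's inequality gives $|F(\zeta)|\leq\|\hat X\|_q=1$ for $\mathrm{Re}\,\zeta=0$.
For $\mathrm{Re}\,\zeta=1$ the exponent of $\hat\tau$ has real part $1/2$, hence $|F(\zeta)|\leq\|\hat T\hat X\hat T\|_2$.
From the three-lines theorem,
\begin{equation}
\ln|F(t)|\leq t\ln\big\|\hat T\hat X\hat T\big\|_2\;,\qquad0\leq t\leq1\;.
\end{equation}
Since $F(0)=1$ and $F'(0)=2\Tr[\hat\tau\ln\hat T]-\theta S(\hat\tau)$, the claim follows dividing by $t$ and letting $t\to0$.
\end{proof}
\end{lem}

\end{document}
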